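\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\swapnumbers
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\PoA}{PoA}
\newcommand{\sm}{\setminus}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{A Sharp Threshold for Local Equilibria\\ under Multiple Link Destruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the \emph{destruction model} of network formation (Kliemann 2010) with a
destroyer that removes $k$ links so as to separate a maximum number of player pairs.
For $k=1$, stability under single edge swaps is known to force linear social cost.
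We show that this fails for every $k\ge2$, and we determine which moves the players need
instead. Let links cost $\alpha$, and call a connected network an \emph{$r$-equilibrium}
if no player gains by removing links of her own and building at most $r$ new ones.
If parallel links are allowed and $k\ge5$, then the price of anarchy of $r$-equilibria is
bounded independently of $\alpha$ and of the number $n$ of players
\emph{if and only if $r\ge 2k-3$}. For smaller $r$, an equilibrium can lose half of all
player pairs. Without parallel links, the threshold lies between $2k-3$ and $2k$.
\par\smallskip\noindent
With parallel links, we also describe the transition below the threshold. For fixed
$r\ge k$ and $\alpha=o(n)$, the fraction of separated pairs in every $r$-equilibrium is
within $o(1)$ of one of the numbers $0,\frac12,\frac23,\dots,\frac{k}{k+1}$. So the worst
case improves in steps. For $2\le j\le k-2$, it drops below $1-\frac1j$ at
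$r=\frac{j}{j-1}k-O(j)$. If $\alpha<\frac1{3k}$, the threshold is $k$ instead of $2k-3$.
\end{abstract}

\section{Introduction}

A network formation game describes a network built by selfish players, who are its
vertices. In the \emph{destruction model}, or \emph{adversary model}~\cite{Kli10,Kli12},
the finished network is attacked, and a player pays for each other player that she can no
longer reach. Kliemann, Shirazi Sheykhdarabadi, and Srivastav~\cite{KSS17} found that very
simple moves protect against the loss of one link. Even if the most harmful link is
destroyed, every connected \emph{swap equilibrium} loses only $O(n)$ player pairs.

In this work, the destroyer removes the $k$ most harmful links, meaning a set of $k$ links
that together separate the most pairs. A single new link may now be useless, since it can
be destroyed along with the cut that it was meant to strengthen. We ask how many links a
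player must be able to build \emph{in one move} for all stable networks to be robust.
The natural guess is $k$, since $k$ more links make any one cut of a connected graph
indestructible. This guess is correct for cheap links. In general it is off by a factor of
about two.

\subsection*{Previous and Related Work}

Unilateral link formation with link cost $\alpha$ is the framework of Fabrikant et
al.~\cite{FLM03}, who also showed that best responses can be NP-hard to compute. This led
to stability concepts with small moves, such as the swap equilibrium of Alon et
al.~\cite{ADHL13} and the greedy equilibrium of Lenzner~\cite{Len12}, where one link is
built, removed, or swapped. Our $r$-equilibria interpolate between moves with one new link
and Nash equilibrium.

For one destroyed link, Kliemann~\cite{Kli12} proved a constant price of anarchy for Nash
equilibria, under a uniformly random and under a most harmful attack. Bilateral link
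formation is treated in~\cite{Kli13} and swap equilibria in~\cite{KSS17}. All these results
on link destruction use the tree formed by the bridges of the graph. The destruction of
several links is posed as an open problem in~\cite{Kli12,Kli13}.

Robustness has been studied in several other models.
\begin{itemize}[itemsep=0pt]
\item Chauhan et al.~\cite{CLMM16} combine one random link failure with distances.
\item Goyal et al.~\cite{GJK16} and Doubez et al.~\cite{DLW25} consider an attack that
  starts at one vertex and spreads through players who are not immunized.
\item Echzell et al.~\cite{EFLM20} let players spend a budget on link capacities in order
  to maximize edge connectivity. Their model has no destroyer.
\item Bravard et al.~\cite{BCT17} consider attacks on several links of a network that is
  built by a central designer.
\end{itemize}

Some of our tools have earlier sources. Lemma~\ref{lem:tree} adapts the idea of
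\emph{detection sets} for link failures, due to Kleinberg~\cite{Kle00} and developed
in~\cite{KSS08,FM06}. We count edges with the sparse certificates of Nagamochi and
Ibaraki~\cite{NI92}. Lemma~\ref{lem:push} rests on the lattice structure of minimum cuts,
see Picard and Queyranne~\cite{PQ80}.

\subsection*{Our Contribution}

We allow parallel links, a variant discussed in~\cite[Sec.~2]{Kli12}. The game without
them is called the \emph{simple game}. Our lower bounds hold in both games. Our upper
bounds use parallel links unless stated otherwise. All equilibria are connected, and $k$
is fixed.

Our main result is that for $k\ge5$, the price of anarchy of $r$-equilibria is bounded by
a function of $k$ if and only if $r\ge2k-3$ (Theorem~\ref{thm:main}). For $r\le 2k-4$ it is
$\Omega(n/\alpha)$, the worst possible order, for infinitely many $n$ and all $\alpha$
between $18k$ and a small multiple of $n$. In the simple game, $r=2k$ suffices
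(Proposition~\ref{prop:simple}). The upper bounds apply in particular to Nash equilibria.

For $r\ge k$, we prove that the damage is quantized: every $r$-equilibrium has social cost
$(1-\frac1j)n^2+O(k^2\alpha n)$ for some integer $j$ (Theorem~\ref{thm:quant}). For
$\alpha=o(n)$, $r=\lfloor\rho k\rfloor$, and $k$ sufficiently large in terms of $\rho$, the
worst-case fraction of separated pairs has the following limit
(Corollary~\ref{cor:stairs}):
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccccc}
$\rho$ & $(2,\infty)$ & $(\frac32,2)$ & $(\frac43,\frac32)$ & $\cdots$ &
 $(\frac{j+1}{j},\frac{j}{j-1})$\\\hline
fraction & $0$ & $\frac12$ & $\frac23$ & $\cdots$ & $1-\frac1j$
\end{tabular}
\end{center}
The key is a max-min inequality for all connected graphs (Lemma~\ref{lem:secure}). If every
attack leaves \emph{some} component with at least $\theta$ vertices, then any player can
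build $k$ links so that every attack leaves \emph{her} component with at least $\theta$
vertices.

For $\alpha<\frac1{3k}$, every $k$-equilibrium is $(k+1)$-edge-connected
(Theorem~\ref{thm:cheap}), whereas $(k-1)$-equilibria can lose half of all pairs if
$k\ge2$. Swap equilibria can have quadratic social cost for all $k\ge2$. For $k\ge3$ this
holds even if a player may swap all her edges at once.

\subsection*{Open Problems}

We do not determine the exact threshold for $k\in\{2,3,4\}$, and in the simple game four
values remain possible for $k\ge5$. We also do not know whether the damage is quantized in
the simple game. Finally, our proof for $r=2k-3$ gives no explicit bound on the price of
anarchy, and we do not know whether it is polynomial in $k$.

\section{Model and Notation}

Let $k\ge1$, $n\ge k+3$, and $\alpha>0$. Graphs are undirected and loopless, may have
parallel edges, and have the set $V=\{1,\dots,n\}$ of players as their vertex set. We
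denote by $m$ the number of edges and by $d(X)$ the number of edges with exactly one end in
$X\subseteq V$. We use the standard inequalities
\begin{equation}\label{eq:submod}
 d(X)+d(Y)\ge d(X\cap Y)+d(X\cup Y),\qquad d(X)+d(Y)\ge d(X\sm Y)+d(Y\sm X).
\end{equation}
An edge \emph{crosses} a partition if its ends lie in different parts.

\textbf{Destruction.}
Let $G$ be connected. An \emph{attack} is a set $F$ of $k$ edges. The graph $G-F$ has at
most $k+1$ components. If their sizes are $\beta_1,\beta_2,\dots$, then
$\sep(F):=n^2-\sum_i\beta_i^2$ ordered pairs are separated. Every partition with at most
$k$ crossing edges is refined by the components of some attack. An attack is
\emph{max-sep} if it maximizes $\sep$, and the \emph{extreme destroyer} picks a max-sep
attack uniformly at random. (Our upper bounds hold for every tie-breaking rule.) Let $u(v)$
be the expected size of the component of $v$ under this destroyer. Define
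\[
 \Phi:=\min_F\frac1n\sum_i\beta_i^2=\frac1n\sum_{v\in V}u(v),
 \qquad \theta:=\min_F\max_i\beta_i .
\]
Clearly $\theta\ge\Phi$ and $\theta\ge n/(k+1)$.

\textbf{Equilibria.}
Each edge is owned by one of its ends. The \emph{cost} of player $v$ is $n-u(v)$ plus
$\alpha$ for each edge that she owns. It is $\infty$ if the graph is disconnected. The
\emph{social cost} is the sum of all costs, so $\SC=\alpha m+n(n-\Phi)$. A connected graph
with edge owners is an \emph{$r$-equilibrium} if no player can lower her cost by removing
any of her own edges and building at most $r$ new incident edges. A Nash equilibrium is an
$r$-equilibrium for every $r$.

Let $\OPT$ be the minimum social cost, and let $\PoA_r$ be the maximum of $\SC/\OPT$ over
all $r$-equilibria. We have $\alpha(n-1)\le\OPT\le\alpha(n-1)+2kn$, where the upper bound
comes from a star. Every $r$-equilibrium has $\SC\le\alpha(n-1)+n^2$, since each player
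could remove her edges outside a fixed spanning tree. So $\PoA_r=O(1+n/\alpha)$ always.

Equilibria exist for all $r$ if $n\ge2k+3$ and $\alpha\le(n-1)/k$. Take $K_{k+1,n-k-1}$,
with all edges owned by the larger side. No attack does any harm, and a player who reduces
her number of edges is isolated with certainty.

\textbf{Two kinds of moves.}
Player $v$ can \emph{secure $x$ with $r$ links} if she can build at most $r$ edges so that
her component has at least $x$ vertices after every attack. In an $r$-equilibrium, this
implies
\begin{equation}\label{eq:secure}
 u(v)\ge x-r\alpha .
\end{equation}
Remove a maximal forest from $G$, and do this $k+1$ times in total~\cite{NI92}. We call the
remaining edges \emph{spare}. At most $(k+1)(n-1)$ edges are not spare. The ends of a spare
edge are joined by a path in each of the $k+1$ forests. Hence if spare edges are removed,
every attack on the smaller graph leaves the same components as it does in $G$.

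\section{Swaps and Fewer than $k$ New Links}

In the setting of~\cite{KSS17}, there are no owners and no link cost. A connected graph is
a \emph{swap equilibrium} if no player can increase $u(v)$ by removing one incident edge
and building at most one.

\begin{proposition}
For each $k\ge2$, there are arbitrarily large swap equilibria in which at least $n^2/2$
pairs are separated. For $k\ge3$, there are such graphs in which no player can improve by
swapping any number of her edges at once.
\end{proposition}
\begin{proof}
Join two cliques on $n/2\ge k+3$ vertices by one edge. After a swap or removal, both remain
$(k+1)$-edge-connected, and at most two edges run between them. So every player keeps
$u(v)=n/2$.

Now let $k\ge3$, and let $n$ be large with $\mu:=(n-k+1)/2$ an integer. Take an edge $ab$
and distribute $n-2$ leaves as evenly as possible between the centers $a$ and $b$. Only two
kinds of moves keep the graph connected: a leaf moves her edge, or a center moves the edge
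$ab$ to a leaf of the other center. In all these trees, an attack that separates $a$ from
$b$ and cuts $z$ vertices off both has $\sum_i\beta_i^2=n^2/2-nz+O(1)$. Every other attack
has $\sum_i\beta_i^2=n^2-O(n)$. So max-sep attacks separate the centers and maximize $z$.

If a leaf attaches to another leaf, then the maximum is $z=k$, and it is attained only by
cutting off both of them. This is no improvement. In all other cases, the maximum is
$z=k-1$, and the component sizes $(\mu,\mu,1,\dots,1)$ can be attained since $k\ge3$. So
all max-sep attacks have these sizes, and a center cannot improve. A leaf whose center has
$\ell$ leaves stays with that center with probability $(\mu-1)/\ell$. Moving to the other
center does not decrease $\ell$.
\end{proof}

\begin{proposition}\label{prop:belowk}
Let $k\ge2$, let $n\ge4k+2$ be even, and let $\alpha\le\frac{n-2}{2k-2}$. Then there is a
$(k-1)$-equilibrium without parallel edges and with $\SC\ge n^2/2$.
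\end{proposition}
\begin{proof}
Take two copies of $K_{k,n/2-k}$. Call the vertices of the larger sides \emph{clients} and
let them own their edges. Join the copies by an edge between two non-clients.

Let player $v$ make a move, possibly the empty one, that keeps the graph connected. Let $A$
and $B$ be the two copies, with $v$ deleted if she is a client. Both are
$k$-edge-connected, and an edge joins them. Splitting $A$ or $B$ takes all $k$ edges and
creates only two pieces. So an attack leaves at most two components, or three of which one
is $\{v\}$. At most $k$ edges run between the copies, so a max-sep attack with two
components is an exact bisection. It follows that $u(v)=n/2$ before the move and
$u(v)\le n/2$ after it.

Hence $v$ can improve only by saving edges. Then she is a client whose new degree is at
most $k-1$. The destroyer can attain the sizes $(n/2,n/2-1,1)$, which beats every outcome
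with two components. So $v$ is isolated. She loses $n/2-1$ and saves at most $(k-1)\alpha$.
\end{proof}

\section{At Least $k$ New Links}

For a player $v$, let $h(v)$ be the minimum, over all attacks $F$, of
$\max_K|K\sm\{v\}|$, where $K$ ranges over the components of $G-F$. We have
$h(v)+1\ge\theta$, and $h(v)\ge2$ since $n\ge k+3$.

\begin{lemma}\label{lem:secure}
In a connected graph, each player $v$ can secure $h(v)+1$, and hence $\theta$, with $k$
links.
\end{lemma}
\begin{proof}
Call $X\subseteq V$ \emph{small} if $|X\sm\{v\}|<h(v)$. Singletons are small, and so are
subsets of small sets. Call a partition into small sets \emph{optimal} if its number $c$ of
crossing edges is minimum. By the definition of $h(v)$, we have $c\ge k+1$. Choose an
optimal partition $\mathcal P$ and a crossing edge $e_0$ such that the distance from $v$ to
the nearer end of $e_0$ is as small as possible. Let $e_1,\dots,e_k$ be further crossing
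edges. For each $i\ge1$, player $v$ builds an edge to an end of $e_i$ other than herself.

Let $X$ be a small set containing $v$, and let $\tau$ be the number of crossing edges of
$\mathcal P$ with at least one end in $X$. The partition
$\mathcal P_X:=\{X\}\cup\{P\sm X: P\in\mathcal P\}$ consists of small sets and has
$c-\tau+d(X)$ crossing edges. Hence $\tau\le d(X)$.

If $\tau=d(X)$, then $\mathcal P_X$ is optimal too. So no edge leaving $X$ is nearer to $v$
than $e_0$, and $X$ contains an end of $e_0$. In either case, at most $d(X)-1$ of the edges
$e_1,\dots,e_k$ have an end in $X$. Thus at least $k+1-d(X)$ new edges leave $X$, and at
least $k+1$ edges leave $X$ in total. Therefore $X$ is not a component after any attack.
\end{proof}

The average player has $u(v)=\Phi$ and can secure $\theta$. So in an equilibrium these two
numbers are close, and this restricts the possible damage.

\begin{theorem}\label{thm:quant}
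Every $k$-equilibrium satisfies $m\le(2k+1)n$ and $\theta-\Phi\le k\alpha$, and there is
$j\in\{1,\dots,k+1\}$ with $|\Phi-n/j|\le5k^2\alpha$. Hence
\[
 \bigl|\SC-(1-\tfrac1j)\,n^2\bigr|\le 8k^2\alpha n .
\]
\end{theorem}
\begin{proof}
Let $v$ own $s_v$ spare edges. Removing them does not decrease $\theta$, and afterwards she
can apply Lemma~\ref{lem:secure}. So $\alpha s_v+\theta-u(v)\le k\alpha$. Summing over $v$
gives
\[
 \alpha\sum_v s_v+n(\theta-\Phi)\le k\alpha n ,
\]
which proves the first two claims.

Take an attack whose largest component has size $\theta$. Then
\[
 \frac{\theta}{2}\sum_i\min\{\beta_i,\theta-\beta_i\}\le\sum_i\beta_i(\theta-\beta_i)
 \le n(\theta-\Phi)\le k\alpha n .
\]
Let $j$ be the number of components with $\beta_i>\theta/2$. Since $\theta\ge n/(k+1)$, we
obtain $|n-j\theta|\le2(k+1)k\alpha$. Hence $|\Phi-n/j|\le(2k+3)k\alpha\le5k^2\alpha$.
\end{proof}

For cheap links, a gain of a fraction of a vertex pays for a move. This excludes all
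damage. By Proposition~\ref{prop:belowk}, the next theorem fails for $(k-1)$-equilibria
if $k\ge2$.

\begin{theorem}\label{thm:cheap}
If $\alpha<\frac1{3k}$, then every $k$-equilibrium is $(k+1)$-edge-connected, and
$\PoA_k<2$.
\end{theorem}
\begin{proof}
Suppose that some attack does harm, so that $\Phi\le n-1$. Choose $v$ with $u(v)\le\Phi$
and put $g:=h(v)+1$. We show $g\ge\Phi+\frac13$, which contradicts \eqref{eq:secure}.

This is clear if $g=n$, so let $g<n$. In an attack attaining $h(v)$, the component of $v$
has at most $g$ vertices and all others have at most $g-1$. We have
$n(g-\Phi)\ge\sum_i\beta_i(g-\beta_i)$. If no component has size $g$, the sum is at least
$n$. Otherwise it is at least $(n-g)\max\{1,2g-n\}\ge n/3$.

So the graph is $(k+1)$-edge-connected. It has no spare edge, since the owner would remove
it. Hence $\SC\le\alpha(k+1)(n-1)$. On the other hand, $\OPT\ge\alpha(k+1)n/2$, because a
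graph with a vertex of degree at most $k$ has social cost at least $2(n-1)$.
\end{proof}

\section{Between $k$ and $2k$ New Links}

We now ask which values of $j$ in Theorem~\ref{thm:quant} occur for a given $r$. A player
can exclude large $j$ by spreading her links over a spanning tree.

\begin{lemma}\label{lem:tree}
Let $n>r+1$. In a connected graph, each player can secure $(1-\frac{k}{r+1})n$ with $r$
links, without creating parallel edges.
\end{lemma}
\begin{proof}
Put $\lambda:=n/(r+1)>1$. Root a spanning tree $T$ at the player $v$. For each child of
$v$, number the vertices of its subtree $1,2,\dots$ in depth-first order, and mark those
numbered $\lceil\lambda\rceil,\lceil2\lambda\rceil,\dots$. At most $r$ vertices are marked
in total, and no child of $v$ is marked. Player $v$ builds an edge to each marked vertex
that is not yet her neighbor.

Let $Y$ be the set cut off from $v$ by an attack. Within each subtree, split $Y$ into
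maximal runs of consecutive numbers. A run with $a$ marked vertices has fewer than
$(a+1)\lambda$ vertices. The depth-first walk enters $Y$ anew for each run, and it
traverses each edge of $T$ once in each direction. So the number of runs is at most the
number of destroyed tree edges. Each marked vertex in $Y$ accounts for one destroyed edge
outside $T$. Hence $|Y|\le k\lambda$.
\end{proof}

\begin{proposition}\label{prop:simple}
Let $n>2k+1$. With or without parallel links, every $2k$-equilibrium has
$\SC\le(k+1)(4k+1)\alpha n$.
\end{proposition}
\begin{proof}
Let $D:=n(n-\Phi)$ be the maximum separation. Let $v$ remove her $s_v$ spare edges and then
apply Lemma~\ref{lem:tree} with $r=2k$. Neither step increases the maximum separation. If an
attack now cuts $y$ vertices off $v$, then $y\le\frac{kn}{2k+1}$ and $2y(n-y)\le D$. Hence
$y\le\frac{2k+1}{2k+2}\cdot\frac Dn$. Summing the equilibrium conditions over $v$ gives
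$\alpha\sum_vs_v+\frac{D}{2k+2}\le2k\alpha n$. The claim follows from
$\SC\le(k+1)\alpha n+\alpha\sum_vs_v+D$.
\end{proof}

For the lower bound, we join $j$ expanders of equal size by single edges. A player who
links herself firmly to another expander merely changes sides. She gains a linear amount
only if the destroyer can no longer separate the expanders, whichever of them she is left
with. The harder part is to make every edge worth keeping. This is achieved through the
destroyer's remaining budget, which is attracted by any vertex that loses an edge.

\begin{theorem}\label{thm:lower}
Let $j\ge2$, $k\ge j+2$, and $r\le k+\lfloor\frac{k}{j-1}\rfloor-j-2$. There is
$\varepsilon>0$ such that for all sufficiently large multiples $n$ of $2j$ and all
$9jk\le\alpha\le\varepsilon n$, there is an $r$-equilibrium without parallel edges and with
$\SC\ge(1-\frac1j)n^2$.
\end{theorem}
\begin{proof}
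Put $N:=n/j$, $t:=k-j-1\ge1$, and $L:=6(k+2)$. Let $H$ be a simple cubic graph on $N$
vertices with girth greater than $2L$ and with $d(X)\ge|X|/6$ whenever $|X|\le N/2$. It
exists for all large even $N$: a random cubic graph has this expansion with probability
tending to $1$~\cite{Bol88}, and this girth with probability bounded away from
$0$~\cite{Bol80}.

Take copies $A_1,\dots,A_j$ of $H$ and a \emph{port} $a_i$ in each $A_i$. Let $G$ consist
of the copies and the $j-1$ \emph{bridges} $a_ia_{i+1}$, where $a_i$ owns $a_ia_{i+1}$.
The graph $A_i-a_i$ has minimum degree at least $2$, so it has an orientation in which
every vertex has an incoming edge. Orient the other edges of $A_i$ toward $a_i$, and give
each edge to its tail. So a port owns at most one edge, a bridge, and every other player
owns at most two edges.

\textbf{Attacks.}
Let $G'$ be a connected graph that arises from a move of one player, possibly the empty
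move. The move and an attack together remove at most $k+2$ edges of each copy. By
expansion, one component $K_i$ contains all but at most $L$ vertices of $A_i$. Call the
attack \emph{separating} if $K_1,\dots,K_j$ are distinct. In that case, define
\[
 Z:=V\sm\bigcup_iK_i,\qquad z:=|Z|,\qquad W:=\bigcup_i(K_i\sm A_i).
\]
A separating attack has $|K_i|\le N+(j-1)L$ and $\sum_i\beta_i^2=jN^2-2Nz+O(1)$. Any other
attack has $\sum_i\beta_i^2\ge(j+2)(N-L)^2$. So if a separating attack exists, then all
max-sep attacks are separating and maximize $z$.

Consider a separating attack with $z\ge1$, and call $K_1,\dots,K_j,Z$ its \emph{classes}.
We count the edges of $G$ between different classes. In the disjoint union of the copies,
$U:=W\cup Z$ induces a forest, say with $\kappa$ trees. The edges between different classes
divide these trees into $\gamma$ subtrees, which we call \emph{cells}. An induced tree on
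$x$ vertices of a cubic graph is left by $x+2$ edges. So the copies contain
$|U|+2\kappa+(\gamma-\kappa)$ edges between different classes.

Form an auxiliary graph whose nodes are the cells and the $j$ sets $K_i\cap A_i$, and whose
edges are the bridges with both ends in one class. It is a forest, since the bridges form a
tree on the copies. The sets $K_i\cap A_i$ lie in different components of it. Let $\omega$
be the number of its other components. Then $\omega\ge1$ since $Z\neq\emptyset$, and the
forest has $\gamma-\omega$ edges. In total, $z+|W|+\kappa+\omega+j-1$ edges of $G$ run
between different classes.

Suppose that the move removes $e^-$ and builds $e^+$ edges between different classes. Since
$k=t+j+1$, we obtain
\begin{equation}\label{eq:count}
 z\le t+2-|W|-\kappa-\omega+e^--e^+ .
\end{equation}
Equality means that the attack consists exactly of the edges of $G'$ between different
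classes.

\textbf{The cost in $G$.}
For the empty move, \eqref{eq:count} gives $z\le t$. It also shows that the max-sep attacks
are exactly those that destroy all bridges and cut out a subtree with $t$ vertices from one
copy. This proves the bound on $\SC$. By the girth condition, all vertices lie in equally
many such subtrees. So for each $v$,
\begin{equation}\label{eq:old}
 u(v)=N-\frac1j\Bigl(t+\frac tN(N-2t)\Bigr)>N-t .
\end{equation}
We only used that the bridges form a tree on the copies. Hence a port gains nothing by
replacing her bridge with a single other edge.

\textbf{Moves that increase the number of edges.}
After such a move, the player $v$ has at most $r+3$ incident edges besides the original
bridges. Keep those that lead into the copy receiving most of them, and destroy the others
and all original bridges. This takes at most $j-1+\lfloor(r+3)(j-1)/j\rfloor$ edges, which
is at most $k$ by the bound on $r$. So a separating attack exists. By \eqref{eq:old}, $v$
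gains less than $t+(j-1)L\le9jk\le\alpha$, and the move is no improvement.

\textbf{The remaining moves.}
Now $v$ is not a port, say $v\in A_1$. She removes $p\in\{1,2\}$ edges
$vb_1,\dots,vb_p$ and builds $q\le p$ edges, none of them to a vertex $b_i$. Put
$\sigma:=1$ if a new edge leaves $A_1$, and $\sigma:=0$ otherwise. Let $\Sigma(z)$ be the
sum of the squares of the $j+1$ numbers $N-z,N,\dots,N,z$. We first examine separating
attacks with $z\ge1$ and $v\notin Z$.

\begin{enumerate}[label=(\roman*)]
\item Let $v\in K_1$. By the girth condition, no tree of $U$ contains two of the $b_i$. So
 $e^-\le\kappa$. A new edge leaving $A_1$ ends in $W$ or counts toward $e^+$. So
 $|W|+e^+\ge\sigma$, and \eqref{eq:count} gives $z\le t+1-\sigma$.

 In case of equality, each tree of $U$ contains some $b_i$, and so $U\subseteq A_1$. Then
 $e^+\ge\sigma$, hence $W=\emptyset$ and $\kappa=\omega=1$. Thus $Z$ is a subtree of $A_1$
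 containing some $b_i$, it determines the attack, and $\sum_i\beta_i^2=\Sigma(z)$.

\item Let $v\in W$. If $W=\{v\}$, then $\{v\}$ is an isolated node of the auxiliary forest,
 and $\omega\ge2$. So always $|W|+\omega\ge3$, and \eqref{eq:count} gives $z\le t$.

 In case of equality, $\kappa=1$, and so $U\subseteq A_1$. Then the cells in $Z$ are
 isolated nodes, and $|W|+\omega=3$ allows only one of them. So $Z$ is one component. The
 sizes arise from $N-z,N,\dots,N,z$ by moving $|W|\ge1$ vertices from the first part to
 larger parts. Hence $\sum_i\beta_i^2>\Sigma(t)$.
\end{enumerate}

\textbf{Case 1:} $q=p$ and $\sigma=0$.
In $A_1-v$, there are two paths with $t+1$ vertices starting at each $b_i$ such that these
$2p$ paths are disjoint apart from their first vertices. One of them contains no end of a
new edge. Destroying all bridges and the $t+2$ other edges that leave this path gives a
separating attack with $z\ge t+1$. By (i) and (ii), after each max-sep attack either
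$v\in Z$ or her component has $N-t-1$ vertices. By \eqref{eq:old}, this is no improvement.

\textbf{Case 2:} $q<p$ or $\sigma=1$.
Put $z_0:=t+p-q\ge t+1-\sigma$. Take a path in $A_1$ with $z_0$ vertices that starts at $v$
and uses no removed edge. Apart from bridges, at most $z_0+2-p+q=t+2$ edges of $G'$ leave
it. So there is a separating attack $F_0$ with $v\in Z$, with $z\ge z_0$, and with
$\sum_i\beta_i^2\le\Sigma(z_0)$.

Consequently, a max-sep attack with $v\notin Z$ must be an equality case of (i) with
$z=z_0$. If there is one, then $F_0$ is max-sep too. So in any case some max-sep attack has
$v\in Z$. The number of equality cases of (i) is at most a constant $M=M(k)$, since $H$ is
cubic. Therefore $v\in Z$ with probability at least $\frac1{M+1}$, and her expected
component size is at most $\frac{M}{M+1}N+O(1)$. She saves at most
$2\alpha\le2\varepsilon n$. For small $\varepsilon$, this is no improvement.
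\end{proof}

Let $f(k,r)$ be the supremum of all limits of $\SC/n^2$ along sequences of $r$-equilibria
with $n\to\infty$ and $\alpha=o(n)$.

\begin{corollary}\label{cor:stairs}
For $r\ge k$ we have $f(k,r)\in\{0,\frac12,\frac23,\dots,\frac k{k+1}\}$. For $j\ge2$,
\begin{align*}
 f(k,r)&\ge1-\tfrac1j &&\text{if } r\le k+\lfloor\tfrac k{j-1}\rfloor-j-2
   \text{ and } k\ge j+2,\\
 f(k,r)&\le1-\tfrac1{j-1} &&\text{if } r\ge k+\lfloor\tfrac k{j-1}\rfloor .
\end{align*}
\end{corollary}
\begin{proof}
The first two claims follow from Theorems~\ref{thm:quant} and~\ref{thm:lower}. In the last
case, $1-\frac k{r+1}>\frac1j$. Lemma~\ref{lem:tree} and \eqref{eq:secure} give
$\Phi\ge(1-\frac k{r+1})n-r\alpha$. So the integer in Theorem~\ref{thm:quant} is eventually
at most $j-1$.
\end{proof}

\section{The Threshold of $2k-3$ New Links}

For $j=2$, Theorem~\ref{thm:lower} applies up to $r=2k-4$. We show that one more link
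suffices. The first lemma says that the cheapest cuts near a given set do not reach far.

\begin{lemma}\label{lem:push}
Let $\Gamma$ be a connected graph, let $Q$ and $R$ be sets of its vertices, and let
$1\le\lambda\le k$ and $x>0$. Suppose that $d(X)\ge\lambda$ for all $X\supseteq Q$ with
$|X\sd R|\le(k+1)x$. Call $X\supseteq Q$ \emph{tight} if $|X\sd R|\le x$ and
$d(X)=\lambda$. Then at most $kx$ vertices outside $R$ lie in a tight set.
\end{lemma}
\begin{proof}
We may assume that a tight set exists. The hypothesis applies to every set formed from at
most $k+1$ tight sets by unions and intersections. By \eqref{eq:submod} and induction, every
union of between $1$ and $k+1$ tight sets is left by exactly $\lambda$ edges.

Let $U$ be a largest union of at most $k$ tight sets, let $X$ be tight, and put
$U':=U\cup X$. For each of the $\lambda$ edges leaving $U'$, pick one of these tight sets
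that contains its inner end. Let $U''\subseteq U'$ be the union of the picked sets. Every
edge leaving $U'$ also leaves $U''$, and $d(U'')=\lambda$. So both sets are left by the same
edges, and $U'=U''$ by connectivity. The choice of $U$ now implies $X\subseteq U$. Finally,
$|U\sm R|\le kx$.
\end{proof}

The second lemma finds a player who has three useful edges already. It explains why cubic
graphs are the worst case.

\begin{lemma}\label{lem:three}
Let $\Gamma$ be a connected graph on $N$ vertices in which every set $X$ with $d(X)\le3$
and $|X|\le N/2$ has $|X|\le N/10$. For each vertex $a$, there is a vertex $v$ such that
every set $X\ni v$ with $|X|\le N/10$ has $d(X)\ge3$, and $d(X)\ge4$ if $a\in X$.
\end{lemma}
\begin{proof}
Call $X$ \emph{light} if $|X|\le N/10$ and $d(X)\le3$. We may assume that the light sets
cover $\Gamma$, since otherwise an uncovered vertex can serve as $v$. By the second
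inequality in \eqref{eq:submod}, a cover by light sets of minimum total size is a partition.
Components of light sets are light. So we can choose a partition into connected light sets
with the fewest parts.

No connected union of two or more parts has both $d\le3$ and at most $N/2$ vertices, since
it would be light. Applied to two adjacent parts, this shows that every part is left by
exactly three edges. In each part, choose a \emph{center} with edge-disjoint paths, possibly
trivial, within the part to the inner ends of these three edges. A spanning tree of the part
provides one. So every edge between two parts extends to a path between their centers, and
these paths are edge-disjoint.

Let $P_0$ be the part containing $a$. There are at least ten parts, so some part
$P\ne P_0$ is not adjacent to $P_0$. Let $v$ be its center, and let $X\ni v$ be light. Let
$X^*$ be the union of the parts whose centers lie in $X$. The paths show that
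$d(X^*)\le d(X)\le3$. A part of $X^*$ that is not contained in $X$ contains an edge leaving
$X$, so $|X^*|\le4N/10$. Hence each component of $X^*$ is a single part, and
$d(X^*)\le3$ forces $X^*=P$.

Thus each of the three paths from $v$ to the adjacent centers contains an edge leaving $X$,
and $d(X)=3$. None of these edges lies in $P_0$. Since $P_0$ is connected and its center is
not in $X$, we get $a\notin X$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $k\ge5$, and let parallel links be allowed.
\begin{enumerate}[label=(\roman*)]
\item If $r\ge2k-3$, then there is a constant $C_k$ such that every $r$-equilibrium has
 $\SC\le C_k\,\alpha n$. So $\PoA_r$ is bounded independently of $n$ and $\alpha$.
\item If $r\le2k-4$, then there is $\varepsilon>0$ such that $\PoA_r\ge\frac{n}{4\alpha}$
 for all sufficiently large multiples $n$ of $4$ and all $18k\le\alpha\le\varepsilon n$.
 This also holds in the simple game.
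\end{enumerate}
\end{theorem}
\begin{proof}
Part (ii) follows from Theorem~\ref{thm:lower} with $j=2$ and from $\OPT\le2\alpha n$.

For (i), suppose that there is a sequence of $(2k-3)$-equilibria $G$ with
$\SC/(\alpha n)\to\infty$. Then $\alpha=o(n)$. By Theorem~\ref{thm:cheap}, eventually
$\alpha\ge\frac1{3k}$, and so $n\to\infty$. All statements below refer to sufficiently late
members of the sequence. Lemma~\ref{lem:tree} and \eqref{eq:secure} give
$\Phi\ge\frac{k-2}{2k-2}n-o(n)\ge\frac38n-o(n)$. So $j\le2$ in Theorem~\ref{thm:quant}, and
$j=1$ is excluded by our assumption. Hence
\[
 \Phi=n/2+o(n)\qquad\text{and}\qquad\theta=n/2+o(n).
\]
We will find a player who gains $\Omega(n)$ by building at most $2k-3$ edges. This
contradicts $\alpha=o(n)$.

\textbf{Step 1: A cheapest bisection.}
For every fixed $\eta>0$, the following holds:
\begin{equation}\label{eq:three}
 \parbox{0.8\textwidth}{Each partition of $V$ into three sets with sizes between
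 $7\eta n$ and $(\frac12+\eta)n$ has at least $k+1$ crossing edges.}
\end{equation}
Indeed, let the smallest set have size $xn$, where $7\eta\le x\le\frac13$. The squared sizes
sum to at most $((\frac12+\eta)(1-x)+x^2)n^2\le(\frac12-\frac\eta6)n^2<n\Phi$.

Let $c$ be the least integer such that, along some subsequence, there are sets $A$ with
$d(A)=c$ and $|A|=n/2+o(n)$. A component of size $\theta$ shows that $c\le k$. Pass to this
subsequence, and put $B:=V\sm A$ and $s:=k+1-c$. By the minimality of $c$, there is a
constant $0<\delta_0\le\frac1{30}$ such that
\begin{equation}\label{eq:cheapest}
 d(X)\ge c\qquad\text{whenever }\bigl||X|-n/2\bigr|\le2\delta_0n .
\end{equation}
The graph $G[A]$ is connected. Otherwise let $P$ be a smallest component. If
$|P|\ge\delta_0n$, then $\{P,A\sm P,B\}$ violates \eqref{eq:three}. If not, then $A\sm P$
violates \eqref{eq:cheapest}. Likewise $G[B]$ is connected. Fix the constants
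\[
 \delta_i:=\delta_0/(k+1)^i,\qquad \delta:=\delta_{2k},\qquad \eta:=\delta/20 .
\]

\textbf{Step 2: The player.}
Put $c':=4$ if $c=1$, and $c':=c+1$ otherwise. We find $v\in A$ such that
\begin{equation}\label{eq:player}
 u(v)\le\tfrac{1+\eta}2\,n,\qquad\text{and}\qquad
 d(X)\ge c'\ \text{ for all }X\ni v\text{ with }|X\sd B|\le\delta_1n .
\end{equation}

First let $c\ge2$. By Lemma~\ref{lem:secure}, all players have $u(v)\ge\Phi-k\alpha$, and
the average is $\Phi$. So only $o(n)$ players violate the first condition. By
\eqref{eq:cheapest} and Lemma~\ref{lem:push} with $Q=\emptyset$ and $R=B$, at most
$\delta_0n$ players of $A$ violate the second. So $v$ exists.

Now let $c=1$, and let $a\in A$ be the end of the edge between $A$ and $B$. By
\eqref{eq:three}, Lemma~\ref{lem:three} applies to $G[A]$. Let $v$ be the vertex that it
provides, and let $X$ be as in \eqref{eq:player}. If $a\in X$, then four edges of $G[A]$
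leave $X$. If $a\notin X$, then three do, and a path from $a$ through $B$ to $X\cap B$
contains a fourth. This is the second condition.

If the first condition fails along a subsequence, then some max-sep attack has a component
$K$ with $|K|>\frac{1+\eta}2n$. We have $|K|^2+(n-|K|)^2\ge\frac{1+\eta^2}2n^2$, whereas
$\sum_i\beta_i^2=n^2/2+o(n^2)$. So there are two more components $K',K''$ of size
$\Omega(n)$. The set $K$ meets both $A$ and $B$ in $\Omega(n)$ vertices, and $K'$ meets one
of them, say $A$, in $\Omega(n)$ vertices. By \eqref{eq:three}, applied with a sufficiently
small constant, each of $K\cap A$ and $K'\cap A$ is left by at least $k$ edges of $G[A]$.
So all $k$ destroyed edges run between $K$ and $K'$. None leaves $K''$, a contradiction.

\textbf{Step 3: The new edges.}
If $c\ge4$, then for each of the $c$ edges between $A$ and $B$, player $v$ first builds an
\emph{initial} edge to one of its ends other than herself. If $c\le3$, there are no initial
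edges. In both cases, she then builds $s$ further edges into $B$ and $k+1-c'$ further edges
into $A$. The total is
\[
 2k-3\ \ (c=1,2),\qquad 2k-5\ \ (c=3),\qquad 2k+1-c\ \ (c\ge4),
\]
which is at most $2k-3$.

We choose the further edges one at a time. For each applicable row of the following table,
we maintain a lower bound on the number of edges of $\Gamma$ that leave $X$. The bound
holds for all vertex sets $X\ni v$ of $\Gamma$ with $|X\sd R|\le\delta_in$. The index $i$
starts at $1$ and grows by one with each further edge.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{cllcccc}
 & for & graph $\Gamma$ & $R$ & start & raised by edges into & end\\\hline
(a) & all $c$ & $G$ and all new edges & $A$ & $c$ & $B$ & $k+1$\\
(b) & all $c$ & $G$ and all new edges & $B$ & $c'$ & $A$ & $k+1$\\
(c) & $c\ge4$ & $G$ and all new edges & $\emptyset$ & $c$ & $B$ & $k+1$\\
(d) & $c\le3$ & $G[A]$, new edges into $A$ & $\emptyset$ & $1$ & $A$ & $k+2-c'$\\
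(e) & $c\le3$ & $G[B]$, $v$, new edges into $B$ & $\emptyset$ & $0$ & $B$ & $s$
\end{tabular}
\end{center}
The start values in (a), (b), and (d) follow from \eqref{eq:cheapest}, from
\eqref{eq:player}, and from connectivity. For (c), each edge of $G$ leaving $A\sm X$ either
ends in $X$ or joins $A\sm X$ to $B\sm X$. In the latter case, its initial edge leaves $X$.
So at least $d(A\sm X)\ge c$ edges leave $X$.

In row (e), the first edge into $B$ makes $\Gamma$ connected and raises the bound to $1$.
For every other increase, we use Lemma~\ref{lem:push} with $Q=\{v\}$ and
$x=\delta_{i+1}n$. An edge from $v$ to a vertex that lies in no tight set raises the bound
by one. The side into which we build is disjoint from $R$, so the row excludes at most
$\delta_0n$ of its vertices. Each edge serves at most two rows, so a suitable end other
than $v$ exists. This gives the end values for all $X\ni v$ with $|X\sd R|\le\delta n$.

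\textbf{Step 4: The gain.}
Let $X\ni v$ with $|X|\le(\frac12+\eta)n$. We show that at least $k+1$ edges leave $X$ in
the new graph. If $|A\sm X|<7\eta n$, then $|X\sd A|\le16\eta n\le\delta n$, and (a)
applies. If $|B\sm X|<7\eta n$, then (b) applies in the same way. So let both $A\sm X$ and
$B\sm X$ have at least $7\eta n$ vertices.

\textbf{Case 1:} $c\ge4$.
If $|X|<7\eta n$, then (c) applies. Otherwise, by \eqref{eq:three}, the partition
$\{X,A\sm X,B\sm X\}$ has at least $k+1$ crossing edges in $G$. Each of them either leaves
$X$ or has its own initial edge, which leaves $X$.

\textbf{Case 2:} $c\le3$.
The graphs in rows (d) and (e) are edge-disjoint. At least $s$ edges of the graph in (e)
leave $X$. This is its end value if $|X\cap B|<7\eta n$. Otherwise it follows from
\eqref{eq:three} for $\{A,X\cap B,B\sm X\}$. In the same way, at least
$\min\{s,k+2-c'\}$ edges of the graph in (d) leave $X$. This minimum is at least
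$k-2\ge3\ge c$. The total is at least $s+c=k+1$.

So $v$ secures $(\frac12+\eta)n$ with $2k-3$ links. By \eqref{eq:secure} and
\eqref{eq:player}, we get $\eta n/2\le(2k-3)\alpha=o(n)$, a contradiction.
\end{proof}

\end{document}
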